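\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\Haj}{\mathrm{Haj}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=\upshape(\roman*)}

\title{Design-based Causal Inference for Incomplete Block Designs\\ with Many Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
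\maketitle

\begin{abstract}
Incomplete block designs are meant for experiments with many treatments, yet the finite-population central limit theorem of Koo and Pashley holds the number of treatments $T$ fixed as the number of blocks $K$ grows.
We replace it by Berry--Esseen bounds that hold for every incomplete block design and every contrast.
For balanced designs the bounds are attained up to absolute constants.
Over nondegenerate populations with comparable blocks, the worst-case error has order $\sqrt{T/K}$ for the Horvitz--Thompson estimator and $\min(1,\sqrt{T/L})$ for the H\'ajek estimator, where $L$ is the number of blocks per treatment.
Uniform asymptotic normality therefore holds if and only if $T=o(K)$ and $T=o(L)$, respectively.
A leave-one-out version of the H\'ajek estimator is unbiased, is location invariant, and attains the faster rate.
We also give confidence intervals with finite-sample coverage bounds, which apply even if no two treatments meet more than once.
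\end{abstract}

\section{Introduction}

Experiments in education, health and survey research often compare more treatments than one school, clinic or respondent can receive.
An incomplete block design (IBD) \citep{yates} gives each of $K$ blocks only $t$ of the $T$ treatments.
In such experiments $T$ need not be small relative to $K$.
Running every pair of $16$ treatments once, for example, takes $120$ blocks, puts each treatment in one block out of eight, and never repeats a subset of treatments.

\citet{kp} developed design-based causal inference for IBDs.
Their main result (Theorem 4.1) is a central limit theorem for the Horvitz--Thompson (HT) and H\'ajek estimators.
It fixes $T$ and the number of distinct treatment subsets, requires every treatment to occupy a positive limiting fraction of the blocks, and imposes a fourth-moment condition.
It gives no rate, and so leaves open how many treatments an experiment of a given size can support.

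This paper removes those restrictions and answers that question.
We bound the error of the normal approximation for the HT estimator by the product of two factors, one measuring the leverage of the design and one measuring how evenly the blocks share the variance.
No condition is placed on the higher moments of the outcomes.
The H\'ajek estimator incurs a further error, which comes from the accumulated bias of its $T$ ratios.
We show that both errors are unavoidable in every balanced incomplete block design (BIBD), and that a leave-one-out correction removes the second.
We then extend the bounds to confidence intervals with estimated variance.

Randomization theory for BIBDs goes back at least to the study of the null distribution of the $F$-statistic \citep{ogawa}.
The theorem of Koo and Pashley builds on those of \citet{ld} for completely randomized designs and \citet{zd} for split-plot designs.
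\citet{sd} give Berry--Esseen bounds for completely randomized designs with many arms, and \citet{tyd} give them for stratified designs; both have a single stage of randomization.
For linear statistics the closest result is the combinatorial Berry--Esseen theorem of \citet{cf}, which we use.
It bounds the error by a sum of third moments, and our contribution for the HT estimator is to determine how large that error can be in an IBD.
The resulting condition resembles the leverage condition of \citet{huber} for least squares.
For the nonlinear estimators we adapt the randomized concentration method of \citet{cs} to two stages of randomization, using exchangeable pairs as in \citet{cf}.
\citet{zhang} has a related bound for statistics with a remainder.
The leave-one-out estimator is the survey sampling construction of \citet{mickey}; see \citet{ma} for another unbiased, location-invariant estimator in clustered experiments.

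\section{Setup and design}

\subsection{Potential outcomes and estimands}
We work in the framework of \citet{kp}.
Block $k$ contains $n_k$ units, and $b_i$ is the block of unit $i$.
The potential outcomes $Y_i(z)$, $z=1,\dots,T$, are fixed, with block averages $\bar Y_k(z)$.
Given positive weights $w_k$ summing to one, put $\gamma_k=Kw_k$ and $\bar Y(z)=\sum_kw_k\bar Y_k(z)$.
The estimand is $\tau=\sum_zg_z\bar Y(z)$.
Our upper bounds hold for all $g\in\mathbb R^T$, and our lower bounds use only contrasts, for which $\sum_zg_z=0$.

Throughout, $|\cdot|$ is the Euclidean norm.
The letters $c$ and $C$ denote positive constants that depend only on their subscripts, if any, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Incomplete block designs and their leverage}
An IBD is a list $\omega_1,\dots,\omega_K$ of subsets of $\{1,\dots,T\}$, each of size $t$, where $2\le t<T$ and repetitions are allowed.
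Treatment $z$ lies in $L_z\ge1$ of the subsets.
First, block $k$ receives $R_k=\omega_{\pi(k)}$, where $\pi$ is a uniform random permutation.
Second, independently across blocks, its units are split uniformly at random into $t$ groups of size $n_k/t$, one for each treatment in $R_k$.
In a BIBD, every treatment lies in $L$ subsets and every pair in $l$ subsets, so that $TL=Kt$ and $l(T-1)=L(t-1)$.

For $y\in\mathbb R^T$ and $z\in\omega_j$, define between-block and within-block deviations
\[
P_j(y)=\sum_{z'\in\omega_j}y_{z'}-\frac1K\sum_{z'=1}^TL_{z'}y_{z'},\qquad
Q_{jz}(y)=y_z-\frac1t\sum_{z'\in\omega_j}y_{z'},
\]
with sums of squares $P(y)=\sum_jP_j(y)^2$ and $Q(y)=\sum_j\sum_{z\in\omega_j}Q_{jz}(y)^2$.
Up to scale, $P$ and $Q$ are the quadratic forms of the classical interblock and intrablock information matrices.
The \emph{leverage} of the design is the smallest $h$ such that
\begin{equation}\label{eq:h}
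P_j(y)^2\le hP(y)\quad\text{and}\quad t\,Q_{jz}(y)^2\le hQ(y)\qquad\text{for all $y$, $j$ and $z\in\omega_j$.}
\end{equation}
It can be computed before the experiment is run.

\begin{proposition}\label{prop:h}
In any IBD, $h\ge(t-1)/L_z$ for all $z$, and $h\le t/r$ if every subset in the list occurs at least $r$ times.
In a BIBD, $h=(T-1)/K$.
\end{proposition}

Since $\min_zL_z\le Kt/T$, every design has $h\ge T/(2K)$.
BIBDs thus have the smallest possible leverage up to a factor of two.
All proofs are in the Supplementary Material.

\section{Estimation in IBD}

\subsection{The Horvitz--Thompson, H\'ajek and leave-one-out estimators}
Let $s_z=\{k:z\in R_k\}$, a simple random sample of $L_z$ blocks.
For $k\in s_z$, let $\Yh_k(z)$ be the average outcome of the units of block $k$ assigned to $z$.
The two estimators of \citet{kp} are
\[
\Yh_\HT(z)=\frac1{L_z}\sum_{k\in s_z}\gamma_k\Yh_k(z),\qquad
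\Yh_\Haj(z)=\frac{\Yh_\HT(z)}{1+V_z},\qquad\text{where } V_z=\frac1{L_z}\sum_{k\in s_z}(\gamma_k-1).
\]
In general the first is not location invariant and the second is biased.
When $L_z\ge2$, let $\Yh_{-k}(z)$ be the H\'ajek estimator computed from $s_z\setminus\{k\}$, that is, the $\gamma$-weighted average of the other $\Yh_j(z)$.
Following \citet{mickey}, define
\[
\Yh_\LOO(z)=\frac1{L_z}\sum_{k\in s_z}\Big[\Yh_{-k}(z)+\kappa_z\gamma_k\big\{\Yh_k(z)-\Yh_{-k}(z)\big\}\Big],\qquad \kappa_z=\frac{K-L_z+1}{K}.
\]
Adding a constant to the outcomes adds the same constant to $\Yh_\LOO(z)$.
We write $\widehat\tau_*=\sum_zg_z\Yh_*(z)$ for $*=\HT,\Haj,\LOO$.
With equal weights the three estimators coincide.

\subsection{Finite-sample properties}
Each estimator has its residuals.
For a unit $i$ in block $k$ they are
\[
e_i(z)=\gamma_kY_i(z)-\bar Y(z)\quad(*=\HT),\qquad e_i(z)=\gamma_k\{Y_i(z)-\bar Y(z)\}\quad(*=\Haj,\LOO).
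\]
\emph{All quantities below are computed from the residuals of the estimator under discussion.}
Let $\bar e_k(z)$ be the block average of the residuals and $\widehat e_k(z)$ their average over the units assigned to $z$.
Put $U_z=L_z^{-1}\sum_{k\in s_z}\widehat e_k(z)$.
Then $\sum_k\bar e_k(z)=0$, and
\begin{equation}\label{eq:err}
\widehat\tau_\HT-\tau=\sum_zg_zU_z,\qquad \widehat\tau_\Haj-\tau=\sum_z\frac{g_zU_z}{1+V_z}.
\end{equation}
The linear part is a sum of mean-zero block terms:
\[
\sum_zg_zU_z=\sum_kX_k,\qquad X_k=\sum_{z\in R_k}\frac{g_z}{L_z}\widehat e_k(z)-\lambda_k,\qquad \lambda_k=\frac1K\sum_zg_z\bar e_k(z).
\]
Let $\sigma^2$ be its variance; in the notation of \citet{kp}, $\sigma^2=K^{-1}g^{\mathsf T}\Sigma_*g$ for $*=\HT,\Haj$.
Define $u_k,\delta_i\in\mathbb R^T$ by $u_{kz}=g_z\bar e_k(z)/L_z$ and $\delta_{iz}=g_z\{e_i(z)-\bar e_{b_i}(z)\}/L_z$.

\begin{proposition}\label{prop:var}
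The estimator $\widehat\tau_\LOO$ is unbiased.
For either choice of residuals, $\sigma^2=\sum_k\sigma_k^2$, where
\[
\sigma_k^2=\frac{P(u_k)}{K-1}+\frac{t}{Kn_k(n_k-1)}\sum_{i:b_i=k}Q(\delta_i).
\]
\end{proposition}

The first statement carries Mickey's argument over to two stages.
The second rearranges Theorem 3.1 of \citet{kp} into nonnegative contributions of the blocks.
We assume $\sigma>0$ and define the effective number of blocks and the largest share of the variance by
\[
\Keff=\frac{\sigma^6}{(\sum_k\sigma_k^3)^2},\qquad \theta=\max_k\frac{\sigma_k^2}{\sigma^2}.
\]
We have $1/\theta\le\Keff\le K$, with equality throughout when all blocks contribute equally.

Two more quantities enter for the nonlinear statistics.
With $\mu_z=K^{-1}\sum_k\E[\widehat e_k(z)^2\mid z\in R_k]$ and $S_\gamma^2=(K-1)^{-1}\sum_k(\gamma_k-1)^2$, let
\[
\rho=\max\Big(1,\frac\nu\sigma\Big),\quad\text{where }\nu^2=\sum_z\frac{g_z^2\mu_z}{L_z},\qquad\text{and}\qquad
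\eta^2=S_\gamma^2\sum_{z:g_z\neq0}\Big(\frac1{L_z}-\frac1K\Big).
\]
Here $\nu^2$ is the variance that the linear part would have if the blocks for each treatment were drawn independently and with replacement.
Thus $\rho$ measures the degeneracy of the contrast; Proposition~\ref{prop:rho} bounds it in BIBDs.
The number $\eta^2$ is the total variance of the H\'ajek denominators involved in the contrast.

\section{Inference in IBD}

\subsection{Normal approximation for the three estimators}
Write $d(X)=\sup_x|\pr(X\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.
Set
\[
d_*=d\Big(\frac{\widehat\tau_*-\tau}\sigma\Big),\qquad \beta=\frac1{\sigma^3}\sum_k\E|X_k|^3,\qquad \eps=\sqrt{\frac{Kh}{\Keff}}.
\]
The following condition is used only where stated.

\begin{assumption}\label{as}
For some $B\ge1$, $B^{-1}\le\gamma_k\le B$ for all $k$.
Also, $L_z\ge2$ for all $z$.
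\end{assumption}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every IBD, and for all block sizes, weights, potential outcomes and $g$:
\begin{enumerate}
\item $\beta\le200\,\eps$ for either choice of residuals, and hence $d_\HT\le451\beta\le C\eps$;
\item $d_\Haj\le C(\beta+\rho\eta)$, and hence $d_\Haj\le C(\eps+\rho\eta)$;
\item under Assumption~\ref{as}, $d_\LOO\le C\beta+C_B\,\rho\sqrt h$, and hence $d_\LOO\le C_B\,\rho\,\eps$.
\end{enumerate}
\end{theorem}

The step $d_\HT\le451\beta$ is the theorem of \citet{cf}.
The new inequality $\beta\le200\eps$ shows that the outcomes matter only through the terms of the variance formula, however skewed they are within blocks.
Part (ii) allows unbounded weights.
Its extra term has the form of the bias bound of \citet{hr}, summed over treatments.
Part (iii) shows that $\widehat\tau_\LOO$ has the same asymptotic variance as the linearized H\'ajek estimator and does not incur that term.

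The theorem contains the result for fixed $T$.
Assumption 1 of \citet{kp} implies the hypotheses in the first sentence of the next corollary.

\begin{corollary}\label{cor:fixed}
Let $K\to\infty$ with $T$ fixed, $\liminf L_z/K>0$, $\sum_k\gamma_k^2=O(K)$, $\bar Y(z)=O(1)$ and $\sum_k\gamma_k^4n_k^{-1}\sum_{i:b_i=k}Y_i(z)^4=o(K^2)$, and suppose that $\mu_z=O(1)$ and $\Sigma_*\to\Sigma_*^\infty$ for both choices of residuals.
Then the vector $\sqrt K(\Yh_\HT-\bar Y)$ converges in distribution to $\mathcal N(0,\Sigma_\HT^\infty)$.
If also $\max_k\gamma_k^2=o(K)$, then $\sqrt K(\Yh_\Haj-\bar Y)$ converges in distribution to $\mathcal N(0,\Sigma^\infty_\Haj)$.
\end{corollary}

The condition $\max_k\gamma_k^2=o(K)$ is not listed by Koo and Pashley, but it cannot simply be omitted.
Take $\gamma_1=\sqrt K$ and the other weights equal.
Let $Y_i(1)=1$ outside block 1, and let all other potential outcomes be zero.
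Their conditions on weights and outcomes then hold.
Yet $\sqrt K\{\Yh_\Haj(1)-\bar Y(1)\}=1$ on the event $1\notin R_1$, whose probability does not vanish.

We next ask whether the conditions on the design are necessary.
For an integer $1\le m\le K$, let $\mathcal P_m$ be the class of weights, potential outcomes and contrasts with
\[
\Keff\ge m/2,\qquad \rho\le2,\qquad 1/2\le\gamma_k\le2\ \text{ for all }k.
\]

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item For every IBD, all block sizes and every $m$, some member of $\mathcal P_m$ with equal weights and a pairwise contrast has $d_\HT\ge c\min(1,\sqrt{T/m})$.
\item Consider a sequence of IBDs with bounded $t$, and equal weights.
Then $d_\HT\to0$ uniformly over all potential outcomes and contrasts with $\Keff\ge K/2$ if and only if $h\to0$.
\end{enumerate}
\end{theorem}

By part (i), no choice of design gives uniform asymptotic normality unless $T=o(K)$.

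\subsection{Variance estimation and confidence intervals}
The between-block variance estimator of \citet{kp} drops the covariance of two treatments that meet in fewer than two blocks.
This is justified for fixed $T$, but not in general.
Let $t=2$, divide the treatments into two halves, and use each pair within a half once.
Take equal weights, $Y_i(z)=y_{b_i}$, and $g_z=\pm2/T$ according to the half.
Then $\widehat\tau_\HT$ is a difference of two means of $K/2$ blocks.
Its variance is $4S^2/K$, where $S^2=(K-1)^{-1}\sum_k(y_k-\bar y)^2$.
Their estimator has mean $\sum_zg_z^2S^2/L_z=2S^2/K$.

We use instead an estimator of the cluster-robust type \citep{lz}:
\[
\widehat\sigma^2=\sum_k\Big\{\sum_{z\in R_k}\frac{g_z}{L_z}\widetilde e_k(z)\Big\}^2,\qquad
\widetilde e_k(z)=\begin{cases}\gamma_k\Yh_k(z)-\Yh_\HT(z),&*=\HT,\\ \gamma_k\{\Yh_k(z)-\Yh_\Haj(z)\},&*=\Haj,\LOO.\end{cases}
\]
It is nonnegative and requires no replication of pairs of treatments or of treatments within blocks.

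\begin{theorem}\label{thm:ci}
Let $0<\alpha<1$ and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.
Under Assumption~\ref{as},
\[
\pr\big(|\widehat\tau_*-\tau|\le z_{\alpha/2}\widehat\sigma\big)\ge1-\alpha-C_{\alpha,B}\big(\beta+\theta+\rho\sqrt h+\I[*=\Haj]\,\rho\eta\big),
\]
and $(\E\widehat\sigma^2)^{1/2}\le(\sigma^2+\sum_k\lambda_k^2)^{1/2}+C_B\,\rho\sqrt h\,\sigma$.
For $*=\HT$, Assumption~\ref{as} is not needed and the constants do not depend on $B$.
\end{theorem}

Since $\theta\le\Keff^{-1/3}\le\eps^{2/3}$, the HT and leave-one-out intervals are asymptotically conservative whenever $\rho\eps\to0$.
If $\rho$ and $K\theta$ are bounded, their coverage falls short of $1-\alpha$ by at most $O(\sqrt h)$.
The excess $\sum_k\lambda_k^2$ measures the heterogeneity of effects between blocks.
Up to a factor $1-1/K$, it is the asymptotic bias that \citet{kp} obtain for their between-block estimator when $T$ is fixed.

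\section{BIBD: Exact rates and comparisons}

In a BIBD, $\eps=\sqrt{(T-1)/\Keff}$.
Balance also limits degeneracy.

\begin{proposition}\label{prop:rho}
In a BIBD, if $g$ has $a$ nonzero entries, then $\sigma^2\ge(1-a/T)(1-t/T)\nu^2$.
In particular, if $a,t\le T/2$, then $\rho\le2$ for all weights and potential outcomes.
\end{proposition}

The next theorem shows that all three bounds of Theorem~\ref{thm:main} are sharp in each individual BIBD.

\begin{theorem}\label{thm:bibd}
For every BIBD, all block sizes and $1\le m\le K$,
\[
\sup_{\mathcal P_m}d_\HT\asymp\sup_{\mathcal P_m}d_\LOO\asymp\min\Big(1,\sqrt{\frac Tm}\Big),\qquad
\sup_{\mathcal P_m}d_\Haj\asymp\min\Big(1,\sqrt{\frac Tm}+\sqrt{\frac TL}\Big).
\]
Along any sequence of BIBDs, convergence to normality is therefore uniform over $\mathcal P_K$ if and only if $T/K\to0$ for $\widehat\tau_\HT$ and $\widehat\tau_\LOO$, and if and only if $T/L\to0$ for $\widehat\tau_\Haj$.
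\end{theorem}

Because $T/L=T^2/(Kt)$, for fixed $t$ the H\'ajek estimator supports $o(\sqrt K)$ treatments, whereas the other two support $o(K)$.
The loss concerns contrasts that involve many treatments, such as factorial main effects; for a pairwise contrast, $\eta^2\le2S_\gamma^2/L$.
Table~\ref{tab} lists some standard families.

\begin{table}[ht]
\centering
\caption{Order of the worst-case error over $\mathcal P_K$, from Theorem~\ref{thm:bibd}.}\label{tab}
\begin{tabular}{l|cc}
Design & HT and LOO & H\'ajek\\\hline
A fixed BIBD, replicated & $K^{-1/2}$ & $K^{-1/2}$\\
Every triple of treatments once & $K^{-1/3}$ & $K^{-1/6}$\\
Every pair once, or a Steiner triple system & $K^{-1/4}$ & $1$\\
Symmetric designs ($K=T$) & $1$ & $1$
\end{tabular}
\end{table}

\section{Discussion}

The accuracy of normal inference in an IBD is controlled by the leverage of the design, and treatment subsets need not be replicated.
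With unequal weights and contrasts of many treatments, our results favor $\widehat\tau_\LOO$ over $\widehat\tau_\Haj$.

Some limitations remain.
The bounds are sharp in order, but their constants are too large for numerical use.
They are uniform over contrasts, but for growing $T$ they do not give simultaneous intervals.
The bounds for the nonlinear statistics deteriorate when $\rho$ is large.
Finally, for unbalanced designs with $t\to\infty$ we have shown that $h\to0$ is sufficient and $T/K\to0$ is necessary, but we have not found the exact condition.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{app:tools} sets up an exchangeable pair and states three lemmas.
Section~\ref{app:proofs} proves the results of the main text, and Section~\ref{app:lemmas} proves the lemmas.

\section{Useful expressions and lemmas}\label{app:tools}

Encode the assignment as $S=(\pi,\xi_1,\dots,\xi_K)$, where $\xi_k$ is a uniform ordering of the units of block $k$ and all components are independent.
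Consecutive groups of $n_k/t$ units in this ordering receive the treatments of $R_k$ in increasing order.
The lemmas hold for any $K\ge2$ and any independent $\xi_k$ with finitely many values, including constant ones.

A \emph{move} is a set $J=\{k,k'\}$ with $1\le k\le k'\le K$.
Each block lies in exactly $K$ moves.
Let $S^J$ be obtained from $S$ by exchanging $\pi(k)$ and $\pi(k')$ and replacing $\xi_j$, $j\in J$, by independent copies.
The pair $(S,S^J)$ is exchangeable.
For a function $f$ of $S$, write $f'=f(S^J)$ and $\nabla f=f'-f$.
For a quantity $\Psi$ depending on $(S,S^J)$, and for $f$ with values in a Euclidean space, define
\[
\av\Psi=\frac1{2K}\sum_J\E[\Psi\mid S],\qquad \cE(f)=\E\av{|\nabla f|^2},\qquad \|f\|^2=\E|f|^2+\cE(f).
\]
We call $W=\sum_k(X_k-\E X_k)$ \emph{linear with terms $X_k$} if $X_k=x_k(\pi(k),\xi_k)$ for some functions $x_k$.
In that case $\sum_kX_k$ has the law of $\sum_kX_{k\pi(k)}$, where the $X_{kj}$ are independent of each other and of $\pi$, and $X_{kj}$ has the law of $x_k(j,\xi_k)$.

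\begin{lemma}[Theorem 1.1 of \citealp{cf}]\label{lem:cf}
Let $(X_{kj})$ be a $K\times K$ array of independent variables with finite third moments, $K\ge2$, whose means $m_{kj}$ have zero row and column sums.
Let $\pi$ be an independent uniform permutation and $W=\sum_kX_{k\pi(k)}$.
Then
\[
\var(W)=\frac1{K-1}\sum_{k,j}m_{kj}^2+\frac1K\sum_{k,j}\var(X_{kj}).
\]
If $\var(W)=1$, then $d(W)\le451K^{-1}\sum_{k,j}\E|X_{kj}|^3$.
\end{lemma}

\begin{lemma}\label{lem:basic}
Let $W$ be linear with terms $X_k$, and let $f$ be a real function of $S$.
\begin{enumerate}
\item $\E[Wf]=\E\av{\nabla W\,\nabla f}$. In particular, $\cE(W)=\var(W)$ and $\|W\|^2=2\var(W)$.
\item $\E\av{|\nabla W|^p}\le4^{p-1}\sum_k\E|X_k|^p$ for $p\ge1$.
\item $\var(f)\le9\,\cE(f)$.
\item $\var\av{\varphi(\nabla W)}\le36\,\E\av{\varphi(\nabla W)^2}$ for every real function $\varphi$.
\item If $|X_k|\le M$ for all $k$ and $v=\var(W)$, then $\E|W|^3\le2v(\sqrt v+24M)$.
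\end{enumerate}
\end{lemma}

The last lemma handles all of our nonlinear statistics.
It controls a quadratic remainder through second moments only.

\begin{lemma}\label{lem:nonlin}
Let $W$ be linear with terms $X_k$ and variance one.
Let $F_1$ and $F_2$ be vector-valued functions of $S$, and suppose that $|\Delta|\le|F_1|^2+|F_2|$ outside an event $A$.
Then
\[
d(W+\Delta)\le C\Big\{\sum_k\E|X_k|^3+\|F_1\|^2+\|F_2\|+\pr(A)\Big\}.
\]
\end{lemma}

\section{Proofs}\label{app:proofs}

In this section $X_k$ is as in the main text, $W=\sigma^{-1}\sum_kX_k$, and $\Delta=(\widehat\tau_*-\tau)/\sigma-W$.

\subsection{Proof of Proposition~\ref{prop:h}}
If $y$ is the $z$th coordinate vector, then $Q_{jz}(y)=1-1/t$ and $Q(y)=L_z(1-1/t)$.
So \eqref{eq:h} gives $h\ge(t-1)/L_z$.
We will use this in the form
\begin{equation}\label{eq:tL}
t/L_z\le2h.
\end{equation}
If each subset occurs at least $r$ times, then $P\ge rP_j^2$ and $Q\ge rQ_{jz}^2$, so $h\le t/r$.

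In a BIBD, $\sum_j(\sum_{z\in\omega_j}y_z)^2=(L-l)|y|^2+l(\sum_zy_z)^2$.
Let $y^\circ$ be the projection of $y$ orthogonal to the constant vectors.
Since $P_j$ and $Q_{jz}$ vanish on constant vectors,
\begin{equation}\label{eq:PQ}
P(y)=(L-l)|y^\circ|^2=\frac{L(T-t)}{T-1}|y^\circ|^2,\qquad
Q(y)=\Big(L-\frac{L-l}t\Big)|y^\circ|^2=\frac{LT(t-1)}{t(T-1)}|y^\circ|^2 .
\end{equation}
The linear forms $P_j$ and $Q_{jz}$ have squared norms $t(T-t)/T$ and $(t-1)/t$.
The best constant in each inequality of \eqref{eq:h} is therefore $t(T-1)/(LT)=(T-1)/K$.\qed

\subsection{Proof of Proposition~\ref{prop:var}}
Given $s_z$, the $\Yh_k(z)$ for $k\in s_z$ are independent means of simple random samples of size $n_k/t$.
Draw $k$ uniformly from $s_z$, and condition on $s'=s_z\setminus\{k\}$ and on the $\Yh_j(z)$, $j\in s'$.
This fixes $M=\Yh_{-k}(z)$, and $k$ is uniform on the $K-L_z+1$ blocks outside $s'$.
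The conditional mean of the $k$th bracket in $\Yh_\LOO(z)$ is thus
\[
M+\frac1K\sum_{j\notin s'}\gamma_j\{\bar Y_j(z)-M\}=\bar Y(z)-\frac1K\sum_{j\in s'}\gamma_j\{\bar Y_j(z)-\Yh_j(z)\},
\]
because $\sum_{j\in s'}\gamma_j\{\Yh_j(z)-M\}=0$.
The last sum in the display has mean zero, which proves unbiasedness.

Let $X_{kj}$ have the law of $X_k$ given $\pi(k)=j$.
Its mean is $m_{kj}=P_j(u_k)$.
These means have zero row and column sums, since $\sum_jP_j=0$ and $\sum_ku_k=0$.
Let $Z_i$ be the treatment of unit $i$.
As $\sum_{i:b_i=k}\delta_i=0$, we may write
\begin{equation}\label{eq:within}
X_{kj}-m_{kj}=\frac t{n_k}\sum_{i:b_i=k}\delta_{iZ_i}=\sum_{i:b_i=k}\frac t{n_k}Q_{jZ_i}(\delta_i).
\end{equation}
This is a permutation sum over a fixed $n_k\times n_k$ array with zero row and column sums, in which each $z\in\omega_j$ labels $n_k/t$ columns.
Lemma~\ref{lem:cf} gives
\begin{equation}\label{eq:vkj}
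v_{kj}:=\var(X_{kj})=\frac t{n_k(n_k-1)}\sum_{i:b_i=k}\sum_{z\in\omega_j}Q_{jz}(\delta_i)^2 .
\end{equation}
A second application, to the array $(X_{kj})$, gives $\sigma^2=\sum_k\sigma_k^2$.\qed

\medskip
We record some consequences.
With $v_k=\sum_jv_{kj}$,
\begin{equation}\label{eq:EX2}
\E X_k^2=\{P(u_k)+v_k\}/K,\qquad (1-1/K)\sigma_k^2\le\E X_k^2\le\sigma_k^2 .
\end{equation}
The statistics $U_z$ and $V_z$ are linear.
Since $P$ takes the value $L_z(K-L_z)/K$ at the $z$th coordinate vector,
\begin{equation}\label{eq:UV}
\var(U_z)\le\mu_z/L_z,\qquad \var(V_z)=S_\gamma^2(1/L_z-1/K).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\underline{Part (i).}
Put $M_k=\sqrt{Kh}\,\sigma_k$.
By \eqref{eq:h}, \eqref{eq:vkj} and \eqref{eq:EX2},
\[
m_{kj}^2\le hP(u_k)\le M_k^2,\qquad v_{kj}\le hv_k\le M_k^2,\qquad
\frac{t^2}{n_k^2}Q_{jz}(\delta_i)^2\le\frac{th}{n_k^2}Q(\delta_i)\le hv_k\le M_k^2 .
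\]
Apply Lemma~\ref{lem:basic}(v) to the permutation sum \eqref{eq:within}, with the $n_k$ units in the role of the blocks.
It gives $\E|X_{kj}-m_{kj}|^3\le50M_kv_{kj}$.
Hence
\[
\E|X_k|^3\le\frac4K\sum_j\big(M_km_{kj}^2+50M_kv_{kj}\big)\le200M_k\,\E X_k^2\le200\sqrt{Kh}\,\sigma_k^3 .
\]
Summing over $k$ gives $\beta\le200\eps$, and Lemma~\ref{lem:cf} gives $d(W)\le451\beta$.
For the HT estimator, $\Delta=0$.

\medskip\noindent\underline{Part (ii).}
Only treatments with $g_z\ne0$ matter, and we may assume $\eta>0$.
Let $A$ be the event that $V_z<-1/2$ for one of these treatments.
By Chebyshev's inequality, $\pr(A)\le4\eta^2$.
Outside $A$, \eqref{eq:err} gives
\[
|\Delta|\le\frac2\sigma\sum_z|g_zU_zV_z|\le\sum_{z:g_z\ne0}\Big\{\frac\eta{\nu\sigma}(g_zU_z)^2+\frac\nu{\eta\sigma}V_z^2\Big\}=|F_1|^2,
\]
where $F_1$ is a vector of linear statistics.
By Lemma~\ref{lem:basic}(i) and \eqref{eq:UV}, $\|F_1\|^2\le4\nu\eta/\sigma\le4\rho\eta$.
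Also, $\pr(A)\le\min(1,4\eta^2)\le2\rho\eta$.
Lemma~\ref{lem:nonlin} completes the proof.

\medskip\noindent\underline{Part (iii).}
Write $\Yh_\LOO(z)-\bar Y(z)=U_z+r_z$, so that $\Delta=\sigma^{-1}\sum_zg_zr_z$.
We show below that
\begin{equation}\label{eq:r}
\cE(r_z)\le C_B\,\mu_z/L_z^2 .
\end{equation}
The move $\{k,k'\}$ changes $r_z$ only for the at most $2t$ treatments in $R_k\cup R_{k'}$.
By the Cauchy--Schwarz inequality, \eqref{eq:r} and \eqref{eq:tL},
\[
\cE(\Delta)\le\frac{2t}{\sigma^2}\sum_zg_z^2\,\cE(r_z)\le C_B\,h\rho^2 .
\]
Proposition~\ref{prop:var} gives $\E\Delta=0$, so $\|\Delta\|^2\le10\,\cE(\Delta)$ by Lemma~\ref{lem:basic}(iii).
Lemma~\ref{lem:nonlin} with $F_2=\Delta$ now gives the first bound.
The second follows from $\sqrt h\le\eps$.

To prove \eqref{eq:r}, fix $z$ and drop it from the notation.
For $k\in s$, put
\[
x_k=\widehat e_k,\qquad \Gamma=\sum_{j\in s}\gamma_j=L(1+V),\qquad
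\phi_k=\frac{1-\kappa\gamma_k}{\Gamma-\gamma_k}-\frac1K,\qquad \phi_+=\sum_{j\in s}\phi_j .
\]
We have $\Yh_{-k}-\bar Y=(LU-x_k)/(\Gamma-\gamma_k)$ and $(1-\kappa)U=(LK)^{-1}\sum_{k\in s}(LU-x_k)$.
Therefore
\begin{equation}\label{eq:rform}
r=\frac1L\sum_{k\in s}(LU-x_k)\phi_k=\frac1L\sum_{k\in s}x_k(\phi_+-\phi_k).
\end{equation}
Assumption~\ref{as} gives $\Gamma-\gamma_k\ge L/(2B)$, so $|\phi_k|\le C_B/L$.
Replacing each $\Gamma-\gamma_k$ by $\Gamma$ changes $\phi_+$ by at most $C_B/L$ and turns it into $(1+V)^{-1}-1-1/K$.
Hence $|\phi_+|\le C_B(|V|+1/L)$.

A move $J$ disjoint from $s$ leaves $r$ unchanged.
Any other move changes $\Gamma$ by at most $B$.
For $k\in s\setminus J$ it leaves $x_k$ unchanged and has $|\nabla\phi_k|\le C_B/L^2$, and so $|\nabla\phi_+|\le C_B/L$.
Split the last sum in \eqref{eq:rform} as $r=r_{\rm in}+r_{\rm out}$, according to whether $k\in J$ or not.
Then
\[
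|r_{\rm in}|\le C_B\frac{|V|+1/L}L\sum_{k\in s\cap J}|x_k|,\qquad
|\nabla r_{\rm out}|\le C_B\Big(\frac{|U|}L+\frac1{L^2}\sum_{k\in s\cap J}|x_k|+\frac1{L^3}\sum_{k\in s}|x_k|\Big).
\]
For each fixed $J$, exchangeability gives $\E(\nabla r_{\rm in})^2\le4\E r_{\rm in}^2$.
Each block lies in $K$ moves, and at most $KL$ moves meet $s$.
Summing over $J$ and dividing by $2K$, we obtain
\[
\cE(r)\le C_B\,\E\Big[\frac{U^2}L+\Big(\frac{V^2}{L^2}+\frac1{L^4}\Big)\sum_{k\in s}x_k^2\Big].
\]
Here $\E U^2\le\mu/L$ and $\E\sum_{k\in s}x_k^2=L\mu$.
Given $k\in s$, the variables $x_k$ and $V$ are independent, and $s\setminus\{k\}$ is a simple random sample of the other blocks.
Thus $LV$ has conditional mean $(\gamma_k-1)(K-L)/(K-1)$ and conditional variance at most $LB^2$.
It follows that $\E[V^2\mid k\in s]\le C_B/L$ and $\E[V^2\sum_{k\in s}x_k^2]\le C_B\mu$.
This proves \eqref{eq:r}.\qed

\subsection{Proof of Corollary~\ref{cor:fixed}}
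By the Cram\'er--Wold device it suffices to treat a fixed $g$.
In this proof, moments of $\widehat e_k(z)$ are conditional on $z\in R_k$.
For the HT residuals, Jensen's inequality gives $\sum_k\E\widehat e_k(z)^4=o(K^2)$, while $\sum_k\E\widehat e_k(z)^2=O(K)$.
By the Cauchy--Schwarz inequality, $\sum_k\E|\widehat e_k(z)|^3=o(K^{3/2})$.
The H\'ajek residuals differ from these by $(\gamma_k-1)\bar Y(z)$.
The same bound holds for them, because $\sum_k|\gamma_k-1|^3=o(K^{3/2})$ under the extra condition.
In both cases $\sum_k\E|X_k|^3=o(K^{-3/2})$, and $\nu^2$ and $\eta^2$ are $O(1/K)$.

If $\lim K\sigma^2>0$, then $\beta\to0$ and $\rho\eta\to0$, and Theorem~\ref{thm:main} applies.
If $K\sigma^2\to0$, then $\sqrt K(\widehat\tau_*-\tau)\to0$ in probability by \eqref{eq:err}, since $U_z$ and $V_z$ are $O_p(K^{-1/2})$.\qed

\subsection{Proof of Theorem~\ref{thm:low}}

\underline{Part (i).}
Choose $z$ with $L_z\le Kt/T$ and compare it with any other treatment.
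In each of the first $m$ blocks, give one unit the outcome $Y_i(z)=n_k/t$.
Set all other potential outcomes to zero.
Then $L_z\widehat\tau_\HT$ counts how many of these $m$ units receive $z$.
With $a=L_z/(Kt^2)$, Proposition~\ref{prop:var} gives
\[
L_z^2\sigma_k^2=a\Big\{\frac{K-L_z}{K-1}\Big(\I[k\le m]-\frac mK\Big)^2+(t-1)\I[k\le m]\Big\}.
\]
The first $m$ contributions are equal and are at least as large as the others, so $\Keff\ge1/\theta\ge m$.
Moreover,
\[
a(t-1)m\le L_z^2\sigma^2\le L_z^2\nu^2=a\{m(1-m/K)+(t-1)m\}\le atm\le m/T .
\]
Thus $\rho^2\le2$, and the example lies in $\mathcal P_m$.
By Chebyshev's inequality, the count puts mass at least $3/4$ on at most $4\sqrt{m/T}+1$ integers.
Since $d_\HT$ is at least half the largest atom, $d_\HT\ge3/\{8(4\sqrt{m/T}+1)\}$.

\medskip\noindent\underline{Part (ii).}
Sufficiency follows from Theorem~\ref{thm:main}(i), as $\eps\le\sqrt{2h}$.

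For necessity we use the following fact.
Centered sums of independent variables with total variance one cannot converge to $\mathcal N(0,1)$ if one summand is uniformly bounded and has variance bounded away from zero.
Indeed, along a subsequence, that summand and the sum of the others would both converge in law.
By Cram\'er's theorem, independent variables with a normal sum are normal, but a bounded nondegenerate variable is not.

Suppose that convergence is uniform, so that $K\to\infty$ by part (i), and that $h\ge h_0>0$ along a subsequence.
Fix a contrast with no zero entry.
Passing to a further subsequence, we may assume that $h$ is always attained in the same inequality of \eqref{eq:h}.

If it is the second, choose $y$ with $Q(y)=t$ and $Q_{jz}(y)^2=h$ for some $j,z$.
Give one unit in each block the outcomes $Y_i(z')=n_kL_{z'}y_{z'}/(tg_{z'})$, and give the other units zero outcomes.
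The block averages do not depend on $k$, and $\sigma_k^2=1/K$ for all $k$.
The estimator has the law of a sum of $K$ independent variables, each the value of $y$ at a uniform element of one of the subsets.
The $j$th centered summand is bounded by $\sqrt t$ and has variance at least $h_0/t$.
This contradicts the fact above.

If it is the first, choose $y$ with $P(y)=1$ and $P_j(y)^2=h$ for some $j$.
For signs $\zeta_k=\pm1$ with average $\bar\zeta$, let $Y_i(z)=\zeta_{b_i}L_zy_z/g_z$.
Then
\[
\widehat\tau_\HT-\tau=\sum_k\zeta_kP_{\pi(k)}(y),\qquad \sigma_k^2=\frac{(\zeta_k-\bar\zeta)^2}{K-1},\qquad \sigma^2=\frac{K(1-\bar\zeta^2)}{K-1}.
\]
If $|\bar\zeta|\le1/3$, then $\theta\le2/K$ and so $\Keff\ge K/2$.
Now draw the signs independently and uniformly.
Then $\bar\zeta\to0$ and $\sigma\to1$ in probability.
Averaging the assumed uniform convergence over the signs shows that $\sum_k\zeta_kP_k(y)$ converges to $\mathcal N(0,1)$.
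Its $j$th summand is bounded by one and has variance at least $h_0$, again a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:ci}}
Rescale $g$ so that $\sigma=1$, and let $X$ and $\lambda$ be the vectors $(X_k)$ and $(\lambda_k)$.
The difference $\widehat e_k(z)-\widetilde e_k(z)$ equals $U_z$ for HT and $\gamma_kU_z/(1+V_z)$ otherwise.
It is at most $B^2|U_z|$ in absolute value, where we set $B=1$ for HT.
The triangle and Cauchy--Schwarz inequalities and \eqref{eq:tL} give
\begin{equation}\label{eq:sig}
\big|\widehat\sigma-|X+\lambda|\big|\le B^2\Big(\sum_z\frac t{L_z}g_z^2U_z^2\Big)^{1/2}\le|F|,\qquad F=B^2\sqrt{2h}\,(g_zU_z)_{z=1}^T .
\end{equation}
By \eqref{eq:UV}, $\|F\|\le2B^2\rho\sqrt h$.
By \eqref{eq:EX2}, $\E|X+\lambda|^2\le1+|\lambda|^2$.
Minkowski's inequality now gives the bound on $\E\widehat\sigma^2$.

For coverage, let $a$ be a unit vector of which $\lambda$ is a multiple.
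Define the linear statistics
\[
H_1=\sum_k\{\min(X_k^2,1)-\E\min(X_k^2,1)\},\qquad H_2=\sum_ka_kX_k .
\]
Lemma~\ref{lem:basic}(i)--(ii), \eqref{eq:EX2} and H\"older's inequality give $\var(H_1)\le4\beta$, $\var(H_2)\le4\theta$, and
\begin{equation}\label{eq:cov}
|\E[WH_1]|\le\big(\E\av{|\nabla W|^3}\big)^{1/3}\big(\E\av{|\nabla H_1|^{3/2}}\big)^{2/3}\le(16\beta)^{1/3}(2\beta)^{2/3}=4\beta .
\end{equation}
Also, $\sum_k\E\min(X_k^2,1)\ge1-1/K-\beta\ge1-\theta-\beta$.
Projecting orthogonally to $a$ shows that
\[
|X+\lambda|^2\ge|X|^2-H_2^2\ge1+H_1-G,\qquad G=H_2^2+\theta+\beta .
\]
We now linearize the square root, a standard device for Studentized statistics \citep[see, e.g.,][]{jing}.
If $y\ge\max(0,1+u)$, then $\sqrt y\ge1+u/2-u^2/2$.
With $u=H_1-G$ and \eqref{eq:sig}, this yields
\[
\widehat\sigma\ge1+H_1/2-H_1^2-2G-|F|\qquad\text{on }\{G\le1\}.
\]
Write $x=z_{\alpha/2}$, $W_1=W-xH_1/2$ and $\Delta_1=|\Delta|+x(H_1^2+2G+|F|)$.
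Since $\pr(G>1)\le\E G\le5\theta+\beta$,
\[
\pr(\widehat\tau_*-\tau>x\widehat\sigma)\le\pr(W_1+\Delta_1>x)+5\theta+\beta .
\]
The statistic $W_1$ is linear, with terms at most $(1+x/2)|X_k|$ in absolute value.
By \eqref{eq:cov}, its variance $v$ satisfies $|v-1|\le C_\alpha\beta$.
We may assume $1/2\le v\le2$, as the theorem is otherwise trivial.

The quantity $H_1^2+2G$ is the squared length of the vector $F_0=(H_1,\sqrt2H_2,\sqrt{2\theta+2\beta})$, and $\|F_0\|^2\le C(\beta+\theta)$.
Section~\ref{app:main} bounds $|\Delta|$ in the form required by Lemma~\ref{lem:nonlin}, and a sum of bounds of that form is again of that form, up to a constant, after the vectors are concatenated.
The lemma therefore gives
\[
d\Big(\frac{W_1+\Delta_1}{\sqrt v}\Big)\le C_{\alpha,B}\big(\beta+\theta+\rho\sqrt h+\I[*=\Haj]\,\rho\eta\big).
\]
As $1-\Phi(x/\sqrt v)\le\alpha/2+C_\alpha\beta$, this bounds the upper tail.
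Replacing $g$ by $-g$ bounds the lower tail.\qed

\subsection{Proof of Proposition~\ref{prop:rho}}
The variance formula for a simple random sample gives
\[
\nu^2=\frac LK\sum_k\Big\{|u_k|^2+\frac{t-1}{n_k(n_k-1)}\sum_{i:b_i=k}|\delta_i|^2\Big\}.
\]
A vector $y$ with at most $a$ nonzero entries has $|y^\circ|^2\ge(1-a/T)|y|^2$.
By \eqref{eq:PQ}, it satisfies $P(y)\ge L(1-t/T)(1-a/T)|y|^2$ and $tQ(y)\ge L(t-1)(1-a/T)|y|^2$.
Apply these inequalities to $u_k$ and $\delta_i$ in Proposition~\ref{prop:var}.\qed

\subsection{Proof of Theorem~\ref{thm:bibd}}
A BIBD has $L>l\ge1$, so Assumption~\ref{as} holds on $\mathcal P_m$ with $B=2$.
On this class, $\eps^2\le2T/m$ and $\eta^2\le2T/L$.
The upper bounds follow from Theorem~\ref{thm:main}.
Since the estimators coincide under equal weights, Theorem~\ref{thm:low}(i) gives the lower bound $c\min(1,\sqrt{T/m})$ for all three.
As $\mathcal P_K\subset\mathcal P_m$, it remains to show that
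\begin{equation}\label{eq:goal}
\bar d:=\sup_{\mathcal P_K}d_\Haj\ge c\min(1,\sqrt{T/L}).
\end{equation}
We already know that $\bar d\ge c\min(1,\sqrt{T/K})$.
This suffices if $t>T/2$, because then $L>K/2$.

Let $t\le T/2$.
Give $\gamma_k$ the values $1/2$ and $3/2$ on $\lfloor K/2\rfloor$ blocks each, and the value $1$ on the remaining block if $K$ is odd.
Then $S_\gamma^2\ge1/4$.
Put $a=\lfloor T/2\rfloor$.
For $z\le a$, take $g_z=1$ and $Y_i(z)=1/\gamma_{b_i}$.
For $z>a$, take $g_z=-a/(T-a)$ and $Y_i(z)=0$.
For $z\le a$ we have $\bar Y(z)=1$, $e_i(z)=1-\gamma_{b_i}$ and $U_z=-V_z$, and all other residuals vanish.
Thus $\sigma_k^2$ is proportional to $(\gamma_k-1)^2$, so $\Keff=2\lfloor K/2\rfloor$.
By \eqref{eq:PQ},
\[
\sigma^2=\frac{aS_\gamma^2}L\cdot\frac{T-t}{T-1}\Big(1-\frac aT\Big)\in\Big[\frac{aS_\gamma^2}{4L},\frac{aS_\gamma^2}L\Big],\qquad \nu^2\le\frac{aS_\gamma^2}L .
\]
The example therefore lies in $\mathcal P_K$.
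By \eqref{eq:err}, its remainder is nonnegative:
\[
\Delta=\frac1\sigma\sum_{z\le a}\frac{V_z^2}{1+V_z}\ge\frac{2G}{3\sigma},\qquad G=\sum_{z\le a}V_z^2 .
\]
Since $L\le K/2$, \eqref{eq:UV} gives $\E G\ge aS_\gamma^2/(2L)$, and so $\E G/\sigma\ge c\sqrt{T/L}$.
The inequality of \citet{hoef} for sampling without replacement gives $\pr(|V_z|\ge x)\le2\exp(-2Lx^2)$, whence $\E V_z^4\le C/L^2$.
By Minkowski's inequality, $\E G^2\le C(\E G)^2$.
The Paley--Zygmund inequality then gives $\pr(\Delta\ge c\sqrt{T/L})\ge p$ for an absolute constant $p>0$.
By Chebyshev's inequality, with probability at least $p/2$ this event occurs together with $|W|\le\sqrt{2/p}$.
As $\Delta\ge0$ always,
\[
\E\Phi(W+\Delta)-\E\Phi(W)\ge c\min(1,\sqrt{T/L}).
\]
Integration by parts shows that $|\E\Phi(X)-1/2|\le d(X)$ for every random variable $X$.
The left side is therefore at most $\bar d+d(W)$.
The proof of Theorem~\ref{thm:main}(i) gives $d(W)\le C\min(1,\sqrt{T/K})\le C\bar d$.
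This proves \eqref{eq:goal}.\qed

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}
(i) Let $m_{kj}=\E x_k(j,\xi_k)$. Then
\[
\sum_J\E[\nabla W\mid S]=\sum_{k=1}^K\sum_{k'=1}^K(m_{k\pi(k')}-X_k)=-KW,
\]
so $\av{\nabla W}=-W/2$.
Exchangeability gives $\E\av{\nabla W\,\nabla f}=-2\E[f\av{\nabla W}]=\E[Wf]$.

(ii) We have $|\nabla W|^p\le4^{p-1}\sum_{k\in J}(|X_k|^p+|X_k'|^p)$, and each $k$ lies in $K$ moves.

(iii) The random walk that transposes two independent uniform positions has spectral gap $2/K$ \citep{ds}.
Equivalently, every function $\bar f$ of $\pi$ alone satisfies $\var(\bar f)\le\cE(\bar f)$.
For $\bar f=\E[f\mid\pi]$, Jensen's inequality gives $\cE(\bar f)\le\cE(f)$.
The Efron--Stein inequality, applied given $\pi$, gives
\[
\E\,\var(f\mid\pi)\le\frac12\sum_k\E\{f(S^{\{k\}})-f(S)\}^2 .
\]
If $k\in J$ and the two moves use independent copies, then $(S^{\{k\}},S^J)$ has the law of $(S,S^J)$.
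By the triangle inequality in $L^2$, the $k$th expectation is at most $4\E\{f(S^J)-f(S)\}^2$.
Averaging over the $K$ moves that contain $k$, and summing over $k$, gives $\E\,\var(f\mid\pi)\le8\cE(f)$.

(iv) Write $\av{\varphi(\nabla W)}=(2K)^{-1}\sum_J\varphi_J$, where $\varphi_J=\E[\varphi(\nabla W)\mid S]$ depends only on $(\pi(k),\xi_k)$ for $k\in J$.
A move $J'$ changes only the terms with $J\cap J'\neq\emptyset$, and there are at most $2K$ of them.
The mean squared change is therefore at most $(2/K)\sum_{J:J\cap J'\ne\emptyset}\E\varphi_J^2$.
Summing over $J'$ gives
\[
\cE\big(\av{\varphi(\nabla W)}\big)\le\frac2K\sum_J\E\varphi_J^2\le4\E\av{\varphi(\nabla W)^2},
\]
and (iii) applies.

(v) Take $f=W|W|$ in (i), and note that $|\nabla f|\le|\nabla W|(|W|+|W'|)$.
With $G=\av{(\nabla W)^2}$, exchangeability gives $\E|W|^3\le2\E[|W|G]\le2\sqrt v\,(\E G^2)^{1/2}$.
Here $\E G=v$.
Since $|\nabla W|\le4M$, (iv) gives $\var(G)\le576M^2v$.\qed

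\subsection{Proof of Lemma~\ref{lem:nonlin}}
Write $\beta_0=\sum_k\E|X_k|^3$, $D=\nabla W$ and $b=\E\av{|D|^3}$.
Then $0<b\le16\beta_0$, and we may assume $b\le1$.
Centering the rows and then the columns of the array $(X_{kj})$ multiplies its sum of third moments by at most $64$.
So $d(W)\le C\beta_0$ by Lemma~\ref{lem:cf}.

Let $a=\|F_2\|$ and note that $|F_2|\le a+|F_2|^2/a$; if $a=0$, omit these terms.
Put
\[
F=\min\big\{1,(|F_1|^2+a+|F_2|^2/a)^{1/2}\big\}.
\]
The Euclidean norm and truncation are $1$-Lipschitz, so $\|F\|^2\le\|F_1\|^2+2a$.
Also, $\pr(F=1)\le\E F^2$, and $|\Delta|\le F^2$ outside $A\cup\{F=1\}$.
It therefore suffices to prove that, for every $x$,
\begin{equation}\label{eq:conc}
\pr(|W-x|\le F^2)\le C(b+\|F\|^2).
\end{equation}

\underline{Step 1: two moment bounds.}
Let $G=\av{\min(D^2,1)}$.
By Lemma~\ref{lem:basic}(i) and (iv), $\E G\le1$ and $\var(G)\le36b$.
Since $F\le1$ and $(G-2)_+\le(G-\E G)^2/4$,
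\[
\E[F^2G]\le2\E F^2+9b .
\]
Considering $|D|>1$ and $|D|\le1$ separately gives
\[
|D|\,|\nabla(F^2)|\le|D|^3+\min(|D|,1)\,|\nabla F|\,(F+F').
\]
By exchangeability and the inequality $2uv\le u^2+v^2$,
\begin{equation}\label{eq:I}
I:=\E\av{|D|\,|\nabla(F^2)|}\le b+\E[F^2G]+\cE(F)\le C(b+\|F\|^2).
\end{equation}
Next let $\chi(w)=\max\{-1,\min(w,1)\}$.
Then $|w|\le1+w\chi(w)$, and $D\,\nabla\chi(W)\le D^2\le\min(D^2,1)+|D|^3$.
Lemma~\ref{lem:basic}(i) with $f=\chi(W)F^2$ gives
\begin{equation}\label{eq:WF}
\E[|W|F^2]\le\E F^2+I+\E[F^2G]+b\le C(b+\|F\|^2).
\end{equation}

\underline{Step 2: concentration.}
For $r\ge0$, let $\psi_r(w)=\max\{-r,\min(w-x,r)\}$.
This function is nondecreasing in $w$ and $1$-Lipschitz in $r$.
Take $r=F^2+b$ and $f=\psi_r(W)$ in Lemma~\ref{lem:basic}(i).
Since $\E|W|\le1$,
\[
\E[|W|F^2]+b\ge\E[Wf]\ge\E\av{D\{\psi_r(W')-\psi_r(W)\}}-I,
\]
where $r$ in the last expectation is evaluated at $S$.
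The quantity inside the angle brackets is nonnegative.
On $\{|W-x|\le F^2\}$ it is at least $|D|\min(|D|,b)$, because $\psi_r$ then has slope one on $[W-b,W+b]$.
With $H=\av{|D|\min(|D|,b)}$, it follows that
\[
\pr(|W-x|\le F^2)\le\pr(H<1/2)+2\big(\E[|W|F^2]+b+I\big).
\]
The inequality $\min(u,b)\ge u-u^2/(4b)$ gives $\E H\ge3/4$, and Lemma~\ref{lem:basic}(iv) gives $\var(H)\le36b^2$.
Hence $\pr(H<1/2)\le576b^2\le576b$.
Together with \eqref{eq:I} and \eqref{eq:WF}, this proves \eqref{eq:conc}.\qed

\end{document}
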